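\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\title{Laplacian-Regularized Graph Bandits:\\ A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear bandit with $n$ users on a graph, $d$-dimensional features and horizon $T$. The main theorem of Yang, Dong and Toni states that \textbf{GraphUCB} and \textbf{GraphUCB-Local} have single-user regret $\tilde{\mathcal O}(\Psi d\sqrt T)$ and network regret $\tilde{\mathcal O}(\Psi d\sqrt{nT})$, where $\Psi\in(0,1)$ depends on the graph. We give one short, elementary proof for both algorithms, with their confidence radius unchanged. The squared estimation error grows at most like $\log\log T$ and the squared radius at least like $\log T$, so the algorithms are optimistic in all but polylogarithmically many rounds. The only probabilistic tools are the inequalities of Ville and Chebyshev. A three-arm example shows that the initial rounds cannot be ignored: the theorem holds as $T\to\infty$ for nonzero arms, but it is false if read as a bound that is uniform over arm sets.
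\end{abstract}

\section{Introduction}
In a stochastic linear bandit, an agent repeatedly picks a feature vector and observes a noisy linear function of it. Optimistic algorithms pick the arm whose upper confidence bound (UCB) is largest \cite{auer,dani,aps}. Once the confidence bounds are known to be valid, their regret analysis takes a few lines.

When the agent serves many users, a graph of similarities lets one user's data inform the estimates for the others. Yang, Dong and Toni \cite{ydt} couple the users through the random-walk Laplacian. Their main theorem \cite[Theorem 1 and Remark 2]{ydt} bounds the regret of each user under two algorithms, \textbf{GraphUCB} and \textbf{GraphUCB-Local}.

Their argument aims to show that the confidence set is valid in every round. It combines a truncated Taylor series, a self-normalized martingale inequality and an inequality checked by simulation, and it has gaps (Section~\ref{sec:compare}). It is enough, however, for the set to become valid \emph{eventually}, and crude estimates suffice for that. Our contributions are as follows:
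\begin{itemize}
\item We prove the single-user and network bounds of \cite{ydt} for both algorithms, including the term $\sqrt\alpha\|\Delta_i\|_2$ and the first power of $\Psi$. They hold for all $T$ beyond a threshold, and follow from an explicit inequality valid for every $T$ (Theorem~\ref{thm}).
\item We settle how the $\mathcal O(\cdot)$ in \cite{ydt}, whose dependencies are not specified there, can be read. Either its constant or its threshold must depend on the arm set (Proposition~\ref{prop}). Ours depends on the arm set only through the threshold, and only through the number of arms and their least norm.
\end{itemize}

\section{Related work}
The relevant work is of two kinds: $i)$ bandits on a graph of users, and $ii)$ confidence sets for linear bandits.

In the first line, \cite{gentile} clusters the users, while \cite{gang} introduces Laplacian regularization in the algorithm \textbf{Gob.Lin} and \cite{wu} extends it to kernels. The last two treat the whole network as one large bandit and bound its total regret.

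In the second line, the standard radius comes from the self-normalized inequality of \cite{aps}. Sharper concentration for finite-armed problems is used in \cite{ls}. Our bound for a single arm is the classical peeling argument, as in \cite{garivier,degenne}. Recently, \cite{benyahmed} showed that an invalid radius still gives sublinear regret on curved action sets, while a small fixed radius can give linear regret on a polygon. Proposition~\ref{prop} is a failure of the same kind. Our positive result relies on the growth of the radius and needs no curvature.

Apart from \cite{ydt}, the closest work is that of Choi, Kim, Paik and Paik \cite{choi}, who analyze Thompson sampling with a variant of the local estimator. They already reduce its error to per-user errors using $\sum_j|\cL_{ij}|=2$, and compare their precision matrix with the user's Gram matrix. Both steps reappear in our Lemma~\ref{lem:est}. The differences are these.
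\begin{itemize}
\item They use a larger radius, valid from the start. We keep the radius of \cite{ydt}.
\item We also cover the global estimator, by the classical maximum argument for diagonally dominant systems \cite{varah}.
\item Our concentration step involves only scalar sums.
\end{itemize}
The final passage from optimism to regret is the usual one \cite{dani,aps}. We know of no earlier complete proof for the two algorithms of \cite{ydt}.

\section{Setting}
There are $n$ users with unknown parameters $\theta_i\in\mathbb R^d$, $\|\theta_i\|_2\le1$. They share a fixed set $\cD\subset\mathbb R^d$ of $m$ arms, with $0<\ell\le\|x\|_2\le1$ for $x\in\cD$. The user graph has nonnegative weights $W_{ij}$ and no loops. Its random-walk Laplacian has entries $\cL_{ii}=1$ and $\cL_{ij}=-W_{ij}/\sum_kW_{ik}$ for $j\neq i$, with $\cL_{ij}=0$ if $i$ is isolated. We use only that
\begin{equation}\label{eq:L}
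\cL_{ii}=1,\qquad \sum_{j\ne i}|\cL_{ij}|\le1 .
\end{equation}
Put $\Delta_i=\sum_j\cL_{ij}\theta_j$, so that $\|\Delta_i\|_2\le2$.

In round $t$ a user $i_t$ is drawn uniformly, independently of the past. (Our proofs also cover any fixed schedule that serves each user $T/n$ times.) The agent picks $x_t\in\cD$ and observes $y_t=x_t^\top\theta_{i_t}+\eta_t$. The noise is $\sigma$-sub-Gaussian for a given $\sigma>0$: conditionally on the past and on $(i_t,x_t)$, the mean of $e^{\gamma\eta_t}$ is at most $e^{\gamma^2\sigma^2/2}$ for every real $\gamma$. The conditions $\sigma>0$ and $0\notin\cD$ are used tacitly in \cite[Appendices B and F]{ydt}, and Section~\ref{sec:example} shows that both are necessary.

Let $\cT_{i,t}=\{\tau\le t:i_\tau=i\}$ and $N_{i,t}=|\cT_{i,t}|$, and let $x_i^*$ maximize $x^\top\theta_i$ over $\cD$. The single-user and network regrets are
\[
R_{i,T}=\sum_{t\in\cT_{i,T}}(x_i^*-x_t)^\top\theta_i,\qquad R_T=\sum_{i=1}^nR_{i,T}.
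\]
We write $\|v\|_M=\sqrt{v^\top Mv}$, and $\preceq$ for the positive semidefinite order.

\section{Laplacian-Regularized Estimator}
Fix the regularization parameter $\alpha>0$. As in the footnote to \cite[Lemma 1]{ydt}, all Gram matrices carry a ridge $\lambda>0$ that makes them invertible. Set $\kappa=1+\alpha/\lambda$ and
\[
A_{i,t}=\lambda I+\sum_{\tau\in\cT_{i,t}}x_\tau x_\tau^\top,\qquad
V_{i,t}=A_{i,t}+\alpha I,\qquad
u_{i,t}=A_{i,t}^{-1}\sum_{\tau\in\cT_{i,t}}y_\tau x_\tau .
\]
Thus $u_{i,t}$ is the ridge estimate from the data of user $i$ alone. Both estimators of \cite{ydt} have the form
\begin{equation}\label{eq:est}
\hat\theta_{i,t}=u_{i,t}-\alpha A_{i,t}^{-1}\sum_{j=1}^n\cL_{ij}z_j .
\end{equation}
\begin{itemize}
\item The \emph{global} estimator has $z_j=\hat\theta_{j,t}$. After multiplication by $A_{i,t}$, Eq.~\ref{eq:est} is the $i$-th block row of the linear system \cite[Eq.~5]{ydt}.\footnote{In \cite{ydt} this closed form is derived from least squares with the penalty $\alpha\operatorname{tr}(\Theta^\top\cL\Theta)$. The two agree when $\cL$ is symmetric. In general the minimum need not exist, since on the three-vertex path $f^\top\cL f=-1$ for $f=(2,3,2)$. We therefore use the closed form, as the analysis in \cite{ydt} does.}
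\item The \emph{local} estimator \cite[Eq.~7]{ydt} is refreshed only when user $i$ is served. It has $z_j=u_{j,s}$ with $s=\max(\cT_{i,t}\cup\{0\})$.
\end{itemize}
Errors are measured with the matrix \cite[Eq.~10]{ydt}
\[
\Lambda_{i,t}=A_{i,t}+2\alpha I+\alpha^2\sum_{j=1}^n\cL_{ij}^2A_{j,t}^{-1}.
\]
Since $A_{j,t}\succeq\lambda I$ and $\sum_j\cL_{ij}^2\le2$, we have $\Lambda_{i,t}\preceq A_{i,t}+2\alpha\kappa I$, and hence
\begin{equation}\label{eq:sandwich}
V_{i,t}\prec\Lambda_{i,t}\preceq2\kappa V_{i,t}\preceq2\kappa^2A_{i,t}.
\end{equation}

The first lemma is deterministic and removes the graph from the problem. Let $\cE(\rho)$ be the event that $\|u_{j,t}-\theta_j\|_{A_{j,t}}\le\rho$ for all users $j$ and all $0\le t\le T$.

\begin{lemma}\label{lem:est}
The global estimator is well defined. If $\rho\ge\sqrt\lambda$, then on $\cE(\rho)$ both estimators satisfy $\|\hat\theta_{i,t}-\theta_i\|_{\Lambda_{i,t}}\le6\kappa^3\rho$ for all $i$ and all $0\le t\le T$.
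\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Construction of Confidence Set}
Fix $\delta\in(0,1)$. The confidence set of \cite[Eqs.~8 and 11]{ydt} is $\mathcal C_{i,t}=\{\theta:\|\hat\theta_{i,t}-\theta\|_{\Lambda_{i,t}}\le\beta_{i,t}\}$, where
\[
\beta_{i,t}=\sigma\sqrt{\Gamma_{i,t}+2\log(1/\delta)}+\sqrt\alpha\,\|\Delta_i\|_2,\qquad
\Gamma_{i,t}=\log\det(V_{i,t}/\alpha).
\]
Both quantities are nondecreasing in $t$. For $M\succeq0$ we have $1+\operatorname{tr}M\le\det(I+M)\le(1+\|M\|_2)^d$. Taking $M=A_{i,t}/\alpha$ gives
\begin{equation}\label{eq:Gamma}
\log\Big(1+\frac{\ell^2N_{i,t}}{\alpha}\Big)\le\Gamma_{i,t}\le d\log\Big(1+\frac{\lambda+N_{i,t}}{\alpha}\Big).
\end{equation}
The \emph{lower} bound is the key to the proof, because it makes the radius outgrow the error.

\begin{lemma}\label{lem:conf}
Define
\[
\zeta=\log\frac{4mn\log_2(2T)}{\delta},\qquad
\rho=\sqrt\lambda+2\sigma\sqrt{m\zeta},\qquad
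N_0=\Big\lceil\frac{\alpha}{\ell^2}\,e^{36\kappa^6\rho^2/\sigma^2}\Big\rceil .
\]
With probability at least $1-\delta/2$, we have $\theta_i\in\mathcal C_{i,t}$ for all $i$ and all $t\le T$ such that $N_{i,t}\ge N_0$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

Since $\rho^2\le2\lambda+8\sigma^2m\zeta$, the number $N_0$ is polylogarithmic in $T$:
\begin{equation}\label{eq:N0}
N_0\le1+\frac{\alpha}{\ell^2}\,e^{72\kappa^6\lambda/\sigma^2}\Big(\frac{4mn\log_2(2T)}{\delta}\Big)^{288\kappa^6m}.
\end{equation}

\section{Algorithms}
In round $t$, with $i=i_t$, both algorithms of \cite{ydt} play
\begin{equation}\label{eq:ucb}
x_t\in\arg\max_{x\in\cD}\Big(x^\top\hat\theta_{i,t-1}+\beta_{i,t-1}\|x\|_{\Lambda_{i,t-1}^{-1}}\Big).
\end{equation}
They then observe $y_t$ and update by Eq.~\ref{eq:est}. \textbf{GraphUCB} uses the global estimator and \textbf{GraphUCB-Local} the local one. We call the maximized quantity the \emph{index} of $x$.

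\section{Analysis}
For a user served at least once, the graph factor of \cite[Eq.~13]{ydt} is\footnote{The matrices are those used to select $x_t$. If they are taken after the update, Eq.~\ref{eq:sandwich} still places the ratio in $[1/(2\kappa),1)$, so the constants below change by a factor of at most $2\kappa$.}
\[
\Psi_{i,T}=\frac{\sum_{t\in\cT_{i,T}}\|x_t\|^2_{\Lambda_{i,t-1}^{-1}}}{\sum_{t\in\cT_{i,T}}\|x_t\|^2_{V_{i,t-1}^{-1}}}.
\]

\begin{lemma}\label{lem:psi}
Let $c=\sqrt{2\kappa(1+1/\alpha)}$. Then $1/(2\kappa)\le\Psi_{i,T}<1$ and
\[
\sum_{t\in\cT_{i,T}}\|x_t\|_{\Lambda_{i,t-1}^{-1}}\le c\,\Psi_{i,T}\sqrt{N_{i,T}\,\Gamma_{i,T}} .
\]
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\subsection{Regret Upper Bound}
\begin{theorem}\label{thm}
The following hold for each of \textbf{GraphUCB} and \textbf{GraphUCB-Local}.

(a) For every $T$, with probability at least $1-\delta/2$, every user served at least once satisfies
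\begin{equation}\label{eq:finite}
R_{i,T}\le2N_0+2c\,\beta_{i,T}\Psi_{i,T}\sqrt{N_{i,T}\,\Gamma_{i,T}} .
\end{equation}

(b) Let $C=1+4c\max(1,\sigma)$. There is a $T_0$, depending only on $m,n,\ell,\alpha,\lambda,\sigma,\delta$, such that for every $T\ge T_0$, with probability at least $1-\delta$, all users satisfy
\begin{equation}\label{eq:single}
R_{i,T}\le C\Big(\sqrt{d\log N_{i,T}}+\sqrt\alpha\,\|\Delta_i\|_2\Big)\Psi_{i,T}\sqrt{dN_{i,T}\log N_{i,T}},
\end{equation}
and the network regret satisfies
\begin{equation}\label{eq:network}
R_T\le C(1+2\sqrt\alpha)\,d\sqrt{nT}\,\log T\,\max_i\Psi_{i,T}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

Eqs.~\ref{eq:single} and \ref{eq:network} are the two assertions of \cite[Theorem 1]{ydt}. Neither $C$ nor $T_0$ depends on $d$, the graph, the user parameters or the payoff gaps. The next two remarks are not needed for the theorem and are proved in Appendix E.

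\begin{remark}\label{rem:one}
After enlarging $T_0$, as a function of the same parameters, one may take $C=1$.
\end{remark}

\begin{remark}\label{rem:repair}
A larger radius removes the initial phase. Replace $\beta_{i,t-1}$ in Eq.~\ref{eq:ucb} by
\[
\bar\beta=6\kappa^3\Big(\sqrt\lambda+\sigma\sqrt{d\log(1+T/\lambda)+2\log(n/\delta)}\Big).
\]
Then for every $T$, with probability at least $1-\delta$, all served users have $R_{i,T}\le2c\,\bar\beta\,\Psi_{i,T}\sqrt{N_{i,T}\Gamma_{i,T}}$. This is $\tilde{\mathcal O}(\Psi_{i,T}d\sqrt{N_{i,T}})$ with no dependence on $m$ or $\ell$.
\end{remark}

\subsection{Comparison with the Original Proof}\label{sec:compare}
The proof in \cite{ydt} has to match the radius $\beta_{i,t}$ exactly in every round. To do so, its Appendix D uses the inequalities
\[
\|\cdot\|_{A^{-1}\Lambda A^{-1}}\le\|\cdot\|_{A^{-1}}\le\|\cdot\|_{V^{-1}},
\]
both of which go the wrong way because $A\prec V\prec\Lambda$. It then discards the noise of the neighbors on the evidence of a plot. The bound is carried from \textbf{GraphUCB-Local} to \textbf{GraphUCB} by asserting that the latter has smaller regret.

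Our proof compares $\log\log T$ with $\log T$, so it can afford to lose any constant. The Taylor expansion, the cancellation between noise terms, the self-normalized inequality and the comparison between the algorithms all become unnecessary. The proof also shows what $\Psi_{i,T}$ is worth. Cauchy--Schwarz gives only $\sqrt{\Psi_{i,T}}$, and the first power is correct because $\Psi_{i,T}\ge1/(2\kappa)$. For fixed $\alpha$ and $\lambda$, the gain it expresses is at most a constant factor.

\section{Results on a Synthetic Instance}\label{sec:example}
The threshold $T_0$ is very large. The following instance, which can be solved by hand, shows that a very large threshold is unavoidable.

\begin{proposition}\label{prop}
Take two users joined by an edge, $\alpha=1/2$, $\lambda=0.01$, zero noise (which is $\sigma$-sub-Gaussian for every $\sigma$), and
\[
\theta_1=\theta_2=(-0.6,\,0.8,\,0),\qquad \cD=\{e_1,\ (e_1+e_2)/2,\ \ell e_3\},\qquad 0\le\ell\le1/2 .
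\]
If $\sigma>0$ and $\sigma^2\log\big(7(1+T\ell^2)/\delta^2\big)<1/64$, then both algorithms have $R_{i,T}\ge N_{i,T}/10$ for $i=1,2$. The same holds for $\sigma=0$ if ties are broken in favor of $e_1$.
\end{proposition}
\begin{proof}
See Appendix F.
\end{proof}

For $\sigma=\delta=0.01$, the values used in \cite{ydt}, the condition holds whenever $T\ell^2\le10^{62}$. We draw three conclusions.
\begin{itemize}
\item With $\ell=0$ or $\sigma=0$ the regret is linear forever, so these cases must be excluded.
\item With $\ell=T^{-1/2}$ the regret at horizon $T$ is linear, although $d,m,n,\alpha,\lambda,\sigma,\delta$ are all fixed. Hence Eqs.~\ref{eq:single} and \ref{eq:network} cannot hold with a constant and a threshold that are both independent of the arm set.
\item For fixed $\delta$ and small $\sigma$, the linear phase lasts $\ell^{-2}e^{\Omega(1/\sigma^2)}$ rounds. This is the form in which $\ell$ and $\sigma$ enter Eq.~\ref{eq:N0}.
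\end{itemize}

\section{Conclusion}
The regret bound for \textbf{GraphUCB} and \textbf{GraphUCB-Local} rests on two facts. The Laplacian coupling inflates the error bound of ridge regression by at most a constant factor, and on a finite arm set the radius outgrows that bound. The threshold must depend on $\ell$ and $\sigma$. We have not optimized its dependence on $m$ and $n$, and we do not know whether the dependence on $m$ can be removed without changing the radius.

\section*{Appendix A}
\textbf{Proof of Lemma \ref{lem:est}}
\begin{proof}
We drop the index $t$. For the global estimator, Eq.~\ref{eq:est} reads
\[
V_i\hat\theta_i=A_iu_i-\alpha\sum_{j\ne i}\cL_{ij}\hat\theta_j .
\]
Take any solution and put $Z=\max_j\|\hat\theta_j\|_2$. Since $\|V_i^{-1}A_i\|_2\le1$ and $\|V_i^{-1}\|_2\le1/(\alpha+\lambda)$, Eq.~\ref{eq:L} gives
\[
Z\le\max_j\|u_j\|_2+\frac{\alpha}{\alpha+\lambda}Z,\qquad\text{that is,}\qquad Z\le\kappa\max_j\|u_j\|_2 .
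\]
In particular the homogeneous system has only the zero solution, so the estimator exists and is unique.

On $\cE(\rho)$, every ridge estimate up to time $T$ has norm at most $1+\rho/\sqrt\lambda\le2\rho/\sqrt\lambda$. So for both estimators $\|z_j\|_2\le2\kappa\rho/\sqrt\lambda$, and Eq.~\ref{eq:est} gives
\[
\|\hat\theta_i-\theta_i\|_{A_i}\le\rho+\frac{\alpha}{\sqrt\lambda}\Big\|\sum_j\cL_{ij}z_j\Big\|_2\le\rho+4\kappa\frac\alpha\lambda\rho\le4\kappa^2\rho .
\]
By Eq.~\ref{eq:sandwich}, passing to the $\Lambda_i$-norm costs a factor of at most $\sqrt2\kappa$, and $4\sqrt2<6$.
\end{proof}

\section*{Appendix B}
\textbf{Proof of Lemma \ref{lem:conf}}
\begin{proof}
We use Ville's inequality \cite{ville}: a nonnegative supermartingale started at $1$ ever reaches $e^\zeta$ with probability at most $e^{-\zeta}$.

Fix a user $j$. For an arm $x$, let $K_{x,t}$ count the rounds up to $t$ in which $j$ received $x$, and let $S_{x,t}$ be the sum of the noise in these rounds. For each real $\gamma$, the process $\exp(\gamma S_{x,t}-\gamma^2\sigma^2K_{x,t}/2)$ is such a supermartingale. Take $\gamma=\pm\sigma^{-1}\sqrt{\zeta/h}$ for each $h\in\{1,2,4,\dots\}$ with $h\le T$. Over all users and arms these are at most $2mn\log_2(2T)$ processes, so with probability at least $1-\delta/2$ all of them stay below $e^\zeta$. We work on this event.

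For $t\le T$, choosing $h\le K_{x,t}<2h$ gives
\[
|S_{x,t}|\le\frac{\zeta}{|\gamma|}+\frac{|\gamma|\sigma^2K_{x,t}}2\le2\sigma\sqrt{\zeta h}\le2\sigma\sqrt{\zeta K_{x,t}},
\]
and the resulting bound is trivial if $K_{x,t}=0$. The error $v=u_{j,t}-\theta_j$ satisfies $A_{j,t}v=\sum_{x\in\cD}S_{x,t}\,x-\lambda\theta_j$. Take the inner product with $v$ and apply Cauchy--Schwarz over the $m$ arms:
\[
\|v\|_{A_{j,t}}^2\le2\sigma\sqrt\zeta\sum_{x\in\cD}\sqrt{K_{x,t}}\,|x^\top v|+\lambda\|v\|_2\le\big(2\sigma\sqrt{m\zeta}+\sqrt\lambda\big)\|v\|_{A_{j,t}} .
\]
Thus $\cE(\rho)$ holds. If $N_{i,t}\ge N_0$, then Lemma~\ref{lem:est} and Eq.~\ref{eq:Gamma} give
\[
\|\hat\theta_{i,t}-\theta_i\|_{\Lambda_{i,t}}\le6\kappa^3\rho\le\sigma\sqrt{\Gamma_{i,t}}\le\beta_{i,t}.\qedhere
\]
\end{proof}

\section*{Appendix C}
\textbf{Proof of Lemma \ref{lem:psi}}
\begin{proof}
The bounds on $\Psi_{i,T}$ follow by inverting Eq.~\ref{eq:sandwich}. For $t\in\cT_{i,T}$ put $q_t=\|x_t\|^2_{V_{i,t-1}^{-1}}\le1/\alpha$. Then $\log(1+q_t)=\Gamma_{i,t}-\Gamma_{i,t-1}$, and $q\le(1+q)\log(1+q)$ for $q\ge0$. Telescoping gives $\sum_tq_t\le(1+1/\alpha)\Gamma_{i,T}$. By Cauchy--Schwarz, the sum in the lemma is at most $(N_{i,T}\Psi_{i,T}\sum_tq_t)^{1/2}$. Finally, $\Psi_{i,T}\le2\kappa\Psi_{i,T}^2$.
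\end{proof}

\section*{Appendix D}
\textbf{Proof of Theorem \ref{thm}}
\begin{proof}
(a) Work on the event of Lemma~\ref{lem:conf}. The first $N_0$ rounds of user $i$ cost at most $2$ each. In any later round $t$ of this user, $\theta_i\in\mathcal C_{i,t-1}$. Hence $(x_i^*)^\top\theta_i$ is at most the index of $x_i^*$, which is at most the index of $x_t$, which is at most $x_t^\top\theta_i+2\beta_{i,t-1}\|x_t\|_{\Lambda_{i,t-1}^{-1}}$. Summing,
\begin{equation}\label{eq:sum}
R_{i,T}\le2N_0+2\beta_{i,T}\sum_{t\in\cT_{i,T}}\|x_t\|_{\Lambda_{i,t-1}^{-1}},
\end{equation}
and Lemma~\ref{lem:psi} gives Eq.~\ref{eq:finite}.

(b) By Chebyshev's inequality, some user has $N_{i,T}<T/(2n)$ with probability at most $4n^2/T$, which is at most $\delta/2$ for $T\ge8n^2/\delta$. By Eq.~\ref{eq:N0} we can choose $T_0\ge8n^2/\delta$, depending only on the listed parameters, so that $T\ge T_0$ and $N\ge T/(2n)$ imply
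\[
N\ge3,\qquad 2N_0\le\frac{\sqrt N}{2\kappa},\qquad 1+\frac{\lambda+N}{\alpha}\le\delta^2N^2 .
\]
With $N=N_{i,T}$, Lemma~\ref{lem:psi} and Eq.~\ref{eq:Gamma} then give
\[
2N_0\le\Psi_{i,T}\sqrt N,\qquad \Gamma_{i,T}+2\log(1/\delta)\le2d\log N .
\]
Substituting in Eq.~\ref{eq:finite} yields Eq.~\ref{eq:single} for all users, with probability at least $1-\delta$. Summing over users, with $\|\Delta_i\|_2\le2$ and $\sum_i\sqrt{N_{i,T}}\le\sqrt{nT}$, yields Eq.~\ref{eq:network}.
\end{proof}

\section*{Appendix E}
\textbf{Proof of Remark \ref{rem:one}}
\begin{proof}
If user $i$ has already received $x$ in $k$ rounds, then $\Lambda_i\succeq\alpha I+kxx^\top$, so $\|x\|_{\Lambda_i^{-1}}\le(\alpha+k)^{-1/2}$. With $N=N_{i,T}$, the sum in Eq.~\ref{eq:sum} is therefore at most $m/\sqrt\alpha+2\sqrt{mN}$. As in Appendix D, Eq.~\ref{eq:single} holds with $C=1$ as soon as
\[
2N_0+2\sqrt2\max(1,\sigma)\big(m/\sqrt\alpha+2\sqrt{mN}\big)\le\frac{\sqrt{N\log N}}{2\kappa}.
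\]
This is true for all $N\ge T/(2n)$ when $T$ is large.
\end{proof}

\noindent\textbf{Proof of Remark \ref{rem:repair}}
\begin{proof}
Here, and only here, we use \cite[Theorem 1]{aps}. Applied to the rounds of user $j$, it states that with probability at least $1-\delta/n$, for all $t$,
\[
\Big\|\sum_{\tau\in\cT_{j,t}}\eta_\tau x_\tau\Big\|^2_{A_{j,t}^{-1}}\le\sigma^2\big(\log\det(A_{j,t}/\lambda)+2\log(n/\delta)\big).
\]
Since $\|\lambda\theta_j\|_{A_{j,t}^{-1}}\le\sqrt\lambda$, the event $\cE(\bar\beta/(6\kappa^3))$ has probability at least $1-\delta$. On it, Lemma~\ref{lem:est} makes the radius $\bar\beta$ valid in every round. The proof of Theorem~\ref{thm}(a) then applies with $N_0=0$.
\end{proof}

\section*{Appendix F}
\textbf{Proof of Proposition \ref{prop}}
\begin{proof}
The three arms pay $-0.6$, $0.1$ and $0$, and $\Delta_1=\Delta_2=0$. For \textbf{GraphUCB}, call round $1$ \emph{initial}. For \textbf{GraphUCB-Local}, call the first round of each user initial. We show by induction that $e_1$ is played in initial rounds and $\ell e_3$ in all other rounds up to $T$, which proves the claim. Let $i$ be the current user and $j$ the other one.

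In an initial round, $\hat\theta_i=0$ and $\Lambda_i=bI+\alpha^2A_j^{-1}$ with $b=\lambda+2\alpha+\alpha^2/\lambda$. Hence $bI\preceq\Lambda_i\prec2bI$. The arms other than $e_1$ have squared norm at most $1/2$, so $e_1$ has the strictly largest $\Lambda_i^{-1}$-norm and is played. (If $\sigma=0$, it is played by the tie rule.)

In any other round, the Gram matrices are diagonal. Let $k_1,k_2\in\{0,1\}$ count the plays of $e_1$ by the two users. All other payoffs so far were zero, so $\hat\theta_i=-s_ie_1$ for a scalar $s_i$. We check that $s_i>1/4$.
\begin{itemize}
\item For the local estimator, $k_i=1$ and the contribution of user $j$ to $s_i$ is nonnegative. So $s_i\ge(1-0.5/1.01)(0.6/1.01)>1/4$.
\item For the global estimator, $k_1+k_2=1$ and $(k_i+0.51)s_i=0.6k_i+0.5s_j$, and likewise with $i$ and $j$ exchanged. The solution is $0.306/0.5201$ for the user who played $e_1$ and $0.3/0.5201$ for the other. Both exceed $1/4$.
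\end{itemize}
Moreover, $\det(V_i/\alpha)\le3.02\cdot1.02\cdot(1.02+2T\ell^2)\le7(1+T\ell^2)$, so $\beta_i<1/8$. Since $\Lambda_i\succeq I$, the first two arms have index at most $-s_i/2+\beta_i<0$. The index of $\ell e_3$ is nonnegative, so it is played.
\end{proof}

\end{document}
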